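\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\p}{\underline{p}}
\newcommand{\R}{\tilde{R}}

\begin{document}
\title{A Short Proof of the Threshold Equilibrium Conditions\\ for Observable Markovian Queues\\ with Dynamic Service Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study join/balk decisions in an observable single server Markovian FCFS queue whose service rate depends on the number of customers present. For non-decreasing rates, Burnetas and Dimitrakopoulos characterized the threshold equilibria on the recurrent class. Their main step is a coupling proof that the expected delay is monotone in the observed queue length. We obtain this property in a few lines, by comparing two neighboring first-step equations. The argument gives strict monotonicity for all positive service rates and all non-increasing joining strategies with a finite balking state. The pure and mixed threshold characterizations follow, with a necessary correction to an auxiliary bound on the threshold. For non-decreasing rates, we also give a short proof of the original sample path inequality, and show that every recurrent class equilibrium is of threshold type.
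\end{abstract}

\section{Introduction}\label{sec-intro}

When a server speeds up in response to congestion, a long queue carries both bad and good news for an arriving customer. There is more work ahead of her, but it will be processed faster. She also benefits from those who join after her, so her delay depends on their strategy. It is therefore not evident that a longer queue means a longer delay.

\citet{BD} prove that under a threshold strategy the delay is nevertheless monotone. This yields their main result (Theorem 1 there, with Theorem 2 for mixed thresholds): whether a threshold strategy is an equilibrium on its recurrent class is decided by the delay of the customer who takes the last place in the queue. Their proof couples two systems and proceeds by induction on the departing customers. Each step is split into cases and balances admissions against departures since the last arrival that joined the second system but not the first. The extension to mixed thresholds is sketched.

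In this paper we replace that argument by a local one. We describe a customer by her position and by the number of customers \emph{behind} her. In these coordinates, the first-step equations show that an extremal violation of monotonicity forces another violation one position further ahead, which is impossible.

Equilibrium joining in observable queues goes back to \citet{naor}; see \citet{HH} for a survey. \citet{AS} study processor sharing, where the delay also depends on later arrivals. Apart from \citet{BD}, the closest work is \citet{brooms}, who earlier considered an FCFS queue with load-increasing service rate. He shows that, within a particular class of joining rules, there are finitely many equilibria and at least one is non-randomized. As we recall it, that paper obtains monotonicity by coupling, for non-increasing rules. We have not checked its full text, and we claim no novelty for allowing such rules.

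For a queue with Bernoulli feedback, \citet{CB} prove monotonicity of the delay by coupling, and \citet{FTW} give another proof in the Markovian case, which they analyze through first-step equations. Deducing monotonicity from such equations is a standard method, surveyed by \citet{koole}. Our sample path argument compares cumulative event counts, as is customary for closed queueing networks; see for example \citet{AW}.

Our main contribution is the proof of Proposition \ref{prop-mono}. It concerns one system and one inequality, and it needs no coupling, uniformization or passage to a limit. It treats pure and mixed thresholds together. Moreover, it never uses the monotonicity of the service rates, without which the sample path inequality of \citet{BD} is false. We depart from their Theorem 1 in one further respect: its lower bound on the threshold is incorrect as printed, so we give a counterexample and prove the corrected bound.

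Sections \ref{sec-model} and \ref{sec-eq} set up the model and the equations. Sections \ref{sec-pure} and \ref{sec-mixed} contain the complete proofs of the two characterizations. The next two sections are complements for non-decreasing rates, and are not used in those proofs. Section \ref{sec-path} recovers the sample path inequality. Section \ref{sec-non} excludes non-threshold equilibria on the recurrent class, whose absence \citet{BD} observed numerically. Closing remarks are in Section \ref{sec-concl}.

\section{Model Description}\label{sec-model}

Customers arrive at a single FCFS server in a Poisson stream of rate $\lambda>0$. Their service requirements are independent and exponential with mean $1$. When $m\geq1$ customers are present, the server works at speed $\mu_m>0$. \citet{BD} assume throughout that
\begin{equation}\label{incr}
\mu_1\leq\mu_2\leq\cdots,\qquad M=\lim_{m\to\infty}\mu_m<\infty.
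\end{equation}
We impose \eqref{incr} only where we say so.

An arrival observes the number present and either balks or joins irrevocably. Service is worth $R\geq0$, time in the system costs $C>0$ per unit, and we put $\R=R/C$. A strategy $\p=(p_0,p_1,\ldots)$ prescribes joining with probability $p_n$ when $n$ customers are present. Let $W(n)$ be the expected sojourn time of a customer who finds $n$ others and joins, when everybody else follows $\p$. Joining is a best response if $W(n)\leq\R$, and balking is one if $W(n)\geq\R$.

As in \citet{BD}, we consider strategies with a finite balking state $n_0=\min\{n:p_n=0\}$. The states above $n_0$ are transient, and customers are taken to balk there too. The \emph{pure threshold strategy} $n_0$ has $p_n=1$ for all $n<n_0$. For non-integer $x>0$, the \emph{mixed threshold strategy} $x$ has $n_0=\lfloor x\rfloor+1$, $p_{n_0-1}=x-\lfloor x\rfloor$, and $p_n=1$ for $n<n_0-1$.

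\section{Equilibrium Analysis}\label{sec-eq}

A strategy is a \emph{recurrent class equilibrium} if it is a best response to itself in the states $0,\ldots,n_0$, that is, if
\begin{equation}\label{eq}
W(n_0)\geq\R,\qquad W(n)\leq\R\ \text{ for } n<n_0,\ \text{with equality when } p_n<1.
\end{equation}

Consider a tagged customer in position $i$, where position $1$ is in service, with $k$ customers behind her. The pair $(i,k)$ moves in the set
\[
E=\{(i,k):\ i\geq1,\ k\geq0,\ i+k\leq n_0\}.
\]
Write $m=i+k$ and $\lambda_m=\lambda p_m$. The pair jumps to $(i-1,k)$ at rate $\mu_m$ and to $(i,k+1)$ at rate $\lambda_m$. The customer leaves when $i$ reaches $0$, which takes a bounded number of jumps. Her expected remaining time $V(i,k)$ is thus finite and positive on $E$, and we set $V(0,k)=0$. Conditioning on the first jump gives
\begin{equation}\label{step}
\mu_m\bigl[V(i,k)-V(i-1,k)\bigr]+\lambda_m\bigl[V(i,k)-V(i,k+1)\bigr]=1,\qquad (i,k)\in E,
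\end{equation}
where the second term is absent if $m=n_0$.

A customer who has just joined has nobody behind her. If she joined in state $n_0$, nobody else enters before the next departure. Hence
\begin{equation}\label{WV}
W(n)=V(n+1,0)\ \text{ for } n<n_0,\qquad W(n_0)=\frac{1}{\mu_{n_0+1}}+V(n_0,0).
\end{equation}
In the notation of \citet{BD}, $V(i,k)$ is $W(i-1,i+k;\p)$. In particular, $V(n_0,0)$ is $W(n_0-1,n_0;\p)$.

\section{Pure threshold strategies}\label{sec-pure}

We first prove that the delay is monotone. The hypothesis below holds for every pure or mixed threshold strategy.

\begin{proposition}\label{prop-mono}
For any positive service rates and any non-increasing strategy $\p$ with $n_0<\infty$,
\[
V(i,k)>V(i-1,k)\quad\text{for all }(i,k)\in E.
\]
Consequently, by \eqref{WV}, $W(0)<W(1)<\cdots<W(n_0)$.
\end{proposition}

\begin{proof}
Suppose not, and choose $(i,k)\in E$ with $V(i,k)\leq V(i-1,k)$ and $i-k$ minimal. Then $i\geq2$, because $V(1,k)>0=V(0,k)$. The first term in \eqref{step} is at most $0$, so the second is at least $1$; in particular $m<n_0$. By minimality, $V(i,k+1)>V(i-1,k+1)$. Therefore
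\[
V(i-1,k)-V(i-1,k+1)\;>\;V(i,k)-V(i,k+1)\;\geq\;\frac{1}{\lambda_m}\;\geq\;\frac{1}{\lambda_{m-1}}.
\]
Equation \eqref{step} at $(i-1,k)$ now gives $V(i-1,k)<V(i-2,k)$, contradicting minimality.
\end{proof}

The main theorem follows directly.

\begin{theorem}\label{thm-pure}
For any positive service rates, the pure threshold strategy $n_0$ is a recurrent class equilibrium if and only if
\begin{equation}\label{test}
\R-\frac{1}{\mu_{n_0+1}}\leq V(n_0,0)\leq\R.
\end{equation}
If the rates satisfy \eqref{incr}, then \eqref{test} implies
\begin{equation}\label{range}
\Bigl(\R-\frac{1}{\mu_{n_0+1}}\Bigr)\mu_1\leq n_0\leq\R M.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{WV}, the condition $W(n_0)\geq\R$ is the left inequality in \eqref{test}. By Proposition \ref{prop-mono}, the other conditions in \eqref{eq} reduce to the right inequality. Finally, $V(n_0,0)$ is the expected time to process $n_0$ requirements of mean $1$. Under \eqref{incr} the speed lies in $[\mu_1,M]$, so $n_0/M\leq V(n_0,0)\leq n_0/\mu_1$. Together with \eqref{test}, this gives \eqref{range}.
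\end{proof}

Under \eqref{incr}, all pure threshold equilibria are therefore found by testing \eqref{test} for the non-negative integers in $[\R\mu_1-1,\R M]$.

Theorem 1 of \citet{BD} states that equilibrium is equivalent to \eqref{test} and \eqref{range} together, but with $1/M$ in place of $1/\mu_{n_0+1}$ in \eqref{range}. The two versions agree when $\mu_{n_0+1}=M$. In general the printed version is false. Take $\mu_1=\mu_2=1$, $\mu_m=2$ for $m\geq3$, and $\R=7/4$. The threshold $n_0=1$ has $W(0)=1$ and $W(1)=2$, so it is an equilibrium, although $(\R-1/M)\mu_1=5/4>n_0$.

The correction does not affect their Theorem 3, which concerns $\mu_m=\mu_l$ for $m\leq T$ and $\mu_m=\mu_h>\mu_l$ for $m>T$. If $n_0>T$, then $\mu_{n_0+1}=M$. Otherwise $V(n_0,0)=n_0/\mu_l$, and \eqref{test} becomes $\R\mu_l-1\leq n_0\leq\R\mu_l$ for $n_0<T$, and $T\leq\R\mu_l\leq T+\mu_l/\mu_h$ for $n_0=T$. These give the cases listed there.

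\section{Mixed threshold strategies}\label{sec-mixed}

Since Proposition \ref{prop-mono} already allows randomization, no new argument is required.

\begin{theorem}\label{thm-mixed}
For any positive service rates and any non-integer $x>0$, the mixed threshold strategy $x$ is a recurrent class equilibrium if and only if $V(\lfloor x\rfloor+1,0)=\R$.
\end{theorem}

\begin{proof}
The equation says that $W(n_0-1)=\R$, which \eqref{eq} requires because $p_{n_0-1}<1$. By Proposition \ref{prop-mono}, it implies all the other conditions in \eqref{eq}.
\end{proof}

\section{Sample path comparison}\label{sec-path}

Proposition 1 of \citet{BD} compares sample paths rather than expectations. We did not need it above, but it too has a short proof.

Fix $1\leq n<n_0$. At time $0$, system $A$ starts with customers $1,\ldots,n$ and system $B$ with customers $0,1,\ldots,n$, in this order. Customer $j$ has the same requirement $S_j>0$ in both. The systems share their arrival epochs, which are positive, distinct and finitely many in each bounded interval. Each arrival carries an independent uniform mark $u\in[0,1)$, and joins a system holding $m$ customers exactly when $u<p_m$. Let $T_X(j)$ be the departure time of customer $j$ from system $X$.

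\begin{proposition}\label{prop-path}
If the service rates are non-decreasing and $\p$ is non-increasing, then $T_A(j)\leq T_B(j)$ for $j=1,\ldots,n$ on every such sample path.
\end{proposition}

\begin{proof}
In system $X$, let $J_X$ count the arrivals admitted so far, and $D_X$ the departures so far among customers $1,\ldots,n$. Suppose that $T_B(j)<T_A(j)$. Then there is a first time $t\leq T_B(j)$ at which $J_B>J_A$ or $D_B>D_A$. Before $t$, customer $n$ is in both systems, so the numbers present are
\[
N_A=n+J_A-D_A,\qquad N_B=n+J_B-D_B+\mathbf{1}\{\text{customer $0$ is present}\}.
\]

If $J_B(t)>J_A(t)$, an arrival at $t$ joins only $B$. Just before $t$ we have $J_A=J_B$ and $D_A\geq D_B$, hence $N_A\leq N_B$. She therefore joins $A$ too, a contradiction.

Otherwise $t=T_B(i)<T_A(i)$ for some $i\in\{1,\ldots,n\}$. Throughout $[T_B(i-1),t)$ we have $i-1=D_B\leq D_A\leq i-1$ and $J_A\geq J_B$. Both systems are thus serving customer $i$, with $N_A\geq N_B$. In this interval $B$ processes all of $S_i$, and $A$ works at least as fast. Hence $T_A(i)\leq t$, again a contradiction.
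\end{proof}

In contrast to Proposition \ref{prop-mono}, here the assumption on the rates cannot be dropped. Take the pure threshold $n_0=2$, with $n=1$, $\mu_1=2$, $\mu_2=1$, $S_0=1$ and $S_1=4$. If the only arrival before time $4$ is at time $1/2$, then $T_B(1)=3<7/2=T_A(1)$. The inequality persists under small perturbations, so it has positive probability.

\section{Non-threshold strategies}\label{sec-non}

We now allow any strategy with $n_0<\infty$, monotone or not. For $(i,k)\in E$, write $\Delta(i,k)=V(i,k)-V(i-1,k)$. The next lemma lets us restart the argument of Proposition \ref{prop-mono} above a state where customers randomize.

\begin{lemma}\label{lem}
If the service rates are non-decreasing, then $\Delta(i,k)\leq\Delta(i-1,k+1)$ for all $(i,k)\in E$ with $i\geq2$.
\end{lemma}

\begin{proof}
Put $c(i,k)=V(i,k)-V(i-1,k+1)$ on $E$, and $c(0,k)=1/\mu_{k+1}$. The claim reads $c(i,k)\leq c(i-1,k)$. On $E$ we have
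\begin{equation}\label{avg}
(\lambda_m+\mu_m)\,c(i,k)=\lambda_m\,c(i,k+1)+\mu_m\,c(i-1,k),
\end{equation}
with the $\lambda_m$ terms absent if $m=n_0$. For $i=1$ this is \eqref{step}. For $i\geq2$ it is the difference of \eqref{step} at $(i,k)$ and at $(i-1,k+1)$.

Fix $i\geq1$ and assume that $c(i-1,\cdot)$ is non-increasing, as is the case for $i=1$. We proceed downward in $k$. At $k=n_0-i$, \eqref{avg} gives $c(i,k)=c(i-1,k)$. If $c(i,k+1)\leq c(i-1,k+1)$, then $c(i,k+1)\leq c(i-1,k)$, and the weighted average \eqref{avg} yields
\[
c(i,k+1)\leq c(i,k)\leq c(i-1,k).
\]
Thus $c(i,\cdot)$ is bounded by $c(i-1,\cdot)$ and is again non-increasing. Induction on $i$ completes the proof.
\end{proof}

\begin{theorem}\label{thm-all}
If the service rates are non-decreasing, every recurrent class equilibrium has $p_n=1$ for all $n\leq n_0-2$. It is therefore a pure or mixed threshold strategy on its recurrent class.
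\end{theorem}

\begin{proof}
Suppose not, and let $\ell\in\{1,\ldots,n_0-1\}$ be maximal with $p_{\ell-1}<1$. Then $\lambda_\ell\geq\cdots\geq\lambda_{n_0}$. By \eqref{eq} and \eqref{WV}, $V(\ell,0)=\R\geq V(\ell\pm1,0)$, so
\[
\Delta(\ell,0)\geq0\geq\Delta(\ell+1,0).
\]
Lemma \ref{lem} then gives $\Delta(i,k)\geq0$ for all $(i,k)\in E$ with $i+k=\ell$.

Among the pairs in $E$ with $m=i+k>\ell$ and $\Delta(i,k)\leq0$, which include $(\ell+1,0)$, choose one with $i-k$ minimal. As in the proof of Proposition \ref{prop-mono}, $i\geq2$ and $m<n_0$. Also $\Delta(i,k+1)>0$ by minimality, and $\lambda_{m-1}\geq\lambda_m$. The displayed inequalities in that proof therefore hold, and give $\Delta(i-1,k)<0$. We have just excluded this for $m-1=\ell$, and it contradicts minimality for $m-1>\ell$.
\end{proof}

\section{Conclusion and Extensions}\label{sec-concl}

The conditions for pure and mixed threshold equilibria on the recurrent class follow from a comparison of two neighboring first-step equations, and they hold for all positive service rates. For non-decreasing rates, Theorem \ref{thm-all} shows that these conditions describe every recurrent class equilibrium. We have not determined whether Theorem \ref{thm-all} extends to arbitrary rates, nor have we treated best responses in the transient states.

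\begin{thebibliography}{9}

\bibitem[Adan and van der Wal(1989)]{AW}
I.~Adan and J.~van der Wal. Monotonicity of the throughput of a closed queueing network in the number of jobs. \emph{Operations Research}, 37:953--957, 1989.

\bibitem[Altman and Shimkin(1998)]{AS}
E.~Altman and N.~Shimkin. Individual equilibrium and learning in processor sharing systems. \emph{Operations Research}, 46:776--784, 1998.

\bibitem[Brooms(2005)]{brooms}
A.~C. Brooms. On the Nash equilibria for the FCFS queueing system with load-increasing service rate. \emph{Advances in Applied Probability}, 37(2), 2005.

\bibitem[Burnetas and Dimitrakopoulos(2017)]{BD}
A.~Burnetas and Y.~Dimitrakopoulos. Strategic equilibria in queues with dynamic service rate and full information. arXiv:1706.01432, 2017.

\bibitem[Collins and Brooms(2005)]{CB}
E.~J. Collins and A.~C. Brooms. The Bernoulli feedback queue with balking: stochastic order results and equilibrium joining rules. Working paper, Birkbeck, University of London, 2005.

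\bibitem[Fackrell et~al.(2021)]{FTW}
M.~Fackrell, P.~Taylor and J.~Wang. Strategic customer behavior in an $M/M/1$ feedback queue. arXiv:2102.07644, 2021.

\bibitem[Hassin and Haviv(2003)]{HH}
R.~Hassin and M.~Haviv. \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer, 2003.

\bibitem[Koole(2006)]{koole}
G.~Koole. Monotonicity in Markov reward and decision chains: theory and applications. \emph{Foundations and Trends in Stochastic Systems}, 1(1), 2006.

\bibitem[Naor(1969)]{naor}
P.~Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24, 1969.

\end{thebibliography}
\end{document}
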